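# Insensitivity of the Relaxation Time, up to Constant Factors, in Bounded-Degree CSMA Wireless Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*

**Liew, Kai, Leung and Wong showed that the equilibrium distribution of an ideal CSMA network depends on the countdown and transmission times only through their means. We prove that, up to constant factors, the same is true of the time needed to approach equilibrium. Suppose that both timers have bounded mean residual life and that the countdown time satisfies Cramér's non-lattice condition, uniformly over the links. Then the $L^2$ relaxation time is bounded above and below by constant multiples of that of the exponential model with the same means. The constants depend on the timer distributions and the maximum degree of the contention graph, but not on the number of links. Uniform countdown with fixed packet length is included. When all links use the same distributions, our conditions are also necessary: if one fails, two contending links already have infinite relaxation time. As applications we bound the error of the equilibrium throughput formula over a finite window, and we obtain size-independent relaxation below the tree-uniqueness threshold.**

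*Keywords*: **CSMA; insensitivity; relaxation time; on-off process; Glauber dynamics; hypocoercivity.**

## 1. INTRODUCTION

In an ideal carrier-sense multiple-access (CSMA) network, each link alternates between a countdown and a transmission. Its countdown is frozen while a neighbor in the contention graph transmits. Theorem 1 of Liew, Kai, Leung and Wong [1] states that the set of transmitting links has a product-form equilibrium distribution determined by the mean durations alone. This **insensitivity** underlies their back-of-the-envelope computation of throughputs.

That theorem does not say how long a network must run before the formula describes it. The question matters because a link with a good equilibrium throughput may starve for long periods [1, 10]. The related insensitivity theorems [2–5] also concern equilibrium. Convergence rates have been studied extensively for memoryless timers [8, 9, 11], where the network is a Glauber dynamics of the hard-core model. Practical timers are not memoryless. Appendix A compares these results with ours.

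This paper strengthens the theorem of [1] from the equilibrium distribution to the **time scale of convergence**. As an example, let countdowns be uniform on $[0,W]$ and let all packets have the same length. Let $\gamma$ be the spectral gap of the finite Markov chain obtained by making both timers exponential with the same means. We show that the true network has relaxation time between $1/(K\gamma)$ and $K/\gamma$. Here $K$ depends only on $W$, the packet length and the maximum degree. The comparison holds whether the exponential network is fast or slow.

Neither direction follows from the usual comparison of Dirichlet forms. A packet of fixed length introduces no randomness, and a change in one timer can propagate through the graph. In the other direction, adding memory to a reversible chain can reduce its relaxation time to the square root [15], so such an acceleration has to be ruled out.

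The **logical order of the results** is as follows. Section 2 states the comparison (Theorem 1) and identifies the distributions for which it holds (Theorem 2). Section 3 bounds the influence of one link by the randomness generated within distance two of it. The main device is an auxiliary network in which the neighbors of the link are **muted**. Section 4 deduces both theorems, and section 5 gives applications. Appendix B proves an inequality on an interval, and Appendix C removes a temporary smoothness condition.

## 2. IDEAL CSMA MODEL AND MAIN RESULTS

The contention graph has $n$ links and maximum degree at most $\Delta$. The neighbors of link $i$ form the set $N_i$, and $N_i^+=N_i\cup\{i\}$. We write $s_i=0$ during a countdown and $s_i=1$ during a transmission. A vector $s$ is feasible if its transmitting links form an independent set. Let $\chi_i=1$ if no neighbor of $i$ transmits, and $\chi_i=0$ otherwise.

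All durations are independent. Those of link $i$ in phase $\sigma\in\{0,1\}$ have distribution $F_{i,\sigma}$ on $(0,\infty)$, with tail $\bar F_{i,\sigma}$ and finite mean $m_{i,\sigma}$. The state of link $i$ is $x_i=(s_i,a_i)$, where the **age** $a_i$ is the elapsed part of the current duration. The age grows at speed $\chi_i$. When it reaches the duration, $x_i$ jumps to $(1-s_i,0)$. The vector $X(t)$ of link states is a Markov process, and $S(t)$ denotes its vector of phases.

Let $\lambda_i$ be the measure on $\{0,1\}\times[0,\infty)$ with density $\bar F_{i,\sigma}(a)$. On feasible states, define the probability measure $\mu$ and its marginal $\pi$ by

$$\mu(dx)=Z^{-1}\prod_i\lambda_i(dx_i),\qquad \pi(s)=Z^{-1}\prod_i m_{i,s_i}. \tag{1}$$

The measure $\mu$ is stationary, and $\pi$ is the distribution in Theorem 1 of [1]. Let $P_t$ be the transition semigroup of $X$. Unless indicated otherwise, norms and inner products are those of $L^2(\mu)$.

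**Definition of Relaxation Time:** Put

$$\rho(t)=\sup\{\|P_tu\|:\mu(u)=0,\ \|u\|=1\},\qquad t_{\rm rel}=\inf\{t:\rho(t)\le 1/e\}.$$

Thus $\rho(t)$ is the largest equilibrium correlation between a function of $X(0)$ and a function of $X(t)$. It is nonincreasing and submultiplicative.

**Definition of Reference Gap:** For a function $f$ of $s$, and where $\chi_i=1$, let $\nabla_if=f|_{s_i=1}-f|_{s_i=0}$. Put

$$\mathcal E(f)=\sum_i\sum_{s:\,s_i=1}\frac{\pi(s)}{m_{i,1}}(\nabla_if)^2,\qquad \gamma=\min_{f\text{ nonconstant}}\frac{\mathcal E(f)}{\operatorname{Var}_\pi f}.$$

This is the spectral gap of $S(t)$ under exponential timers. It depends only on the graph and the means.

Fix $\kappa\in(0,1)$.

**Condition 1:** For all $i$, $\sigma$ and $a\ge0$, we have $m_{i,\sigma}\ge\kappa$ and $\int_a^\infty\bar F_{i,\sigma}\le\bar F_{i,\sigma}(a)/\kappa$. The second inequality says that the mean residual life is at most $1/\kappa$ at every age.

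**Condition 2:** The characteristic function of every countdown time satisfies $1-|\hat F_{i,0}(\xi)|^2\ge\kappa\min(1,\xi^2)$ for all real $\xi$.

Throughout, $K$ denotes a constant that depends only on $\kappa$ and $\Delta$ and may change from line to line.

**Theorem 1:** Under Conditions 1 and 2,

$$\rho(t)\le Ke^{-\gamma t/K}\quad(t\ge0),\qquad\text{and}\qquad \frac1{K\gamma}\le t_{\rm rel}\le\frac K\gamma .$$

**Theorem 2:** Let all links use the same distributions $F_0$ and $F_1$ on $(0,\infty)$, with finite means. The following are equivalent.

(a) Both distributions have bounded mean residual life, and $F_0$ satisfies Cramér's condition $\limsup_{|\xi|\to\infty}|\hat F_0(\xi)|<1$.

(b) For each $\Delta$, the product $\gamma\,t_{\rm rel}$ is bounded away from $0$ and $\infty$ over all finite graphs of maximum degree at most $\Delta$.

(c) The network of two links that sense each other has $t_{\rm rel}<\infty$.

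**Comment:** No densities are required. Every bounded distribution has bounded mean residual life, and every distribution with an absolutely continuous component satisfies Cramér's condition.

## 3. BOUNDING THE INFLUENCE OF A LINK

Until the proof of Theorem 1 in subsection 4.2, we assume Conditions 1 and 2 together with the following.

**Condition 3:** Every tail $\bar F_{i,\sigma}$ is positive, and its hazard rate $h_{i,\sigma}=F_{i,\sigma}'/\bar F_{i,\sigma}$ is bounded with a bounded continuous derivative.

No constant $K$ depends on the bounds in Condition 3. This allows Appendix C to remove it.

### 3.1 Generator and Dissipation

Write $h_i=h_{i,s_i}(a_i)$, and let $J_iu$ be the change in $u$ when $x_i$ is replaced by $(1-s_i,0)$. The generator is

$$\mathcal L=\sum_i\chi_i\mathcal L_i,\qquad \mathcal L_i=\partial_{a_i}+h_iJ_i .$$

Call a function *smooth* if it is bounded and has bounded continuous first derivatives in the ages, and also in time when it is defined on a compact time interval. Every generator below is a translation part plus a jump operator that is bounded on smooth functions. Expansion in the number of jumps therefore shows that the semigroups preserve smoothness and satisfy the Kolmogorov equations.

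For one link, integration by parts gives

$$\int_0^\infty\mathcal L_iu(\sigma,a)\,\bar F_{i,\sigma}(a)\,da=u(1-\sigma,0)-u(\sigma,0). \tag{2}$$

Summing over $\sigma$ shows that $\mu(\mathcal Lu)=0$, so $\mu$ is stationary. Applying this to squares gives

$$\|u\|^2-\|P_Tu\|^2=\int_0^Td(P_tu)\,dt,\qquad d=\sum_id_i,\quad d_i(u)=\int\chi_ih_i(J_iu)^2\,d\mu . \tag{3}$$

We call $d$ the **dissipation**. We measure the influence of link $i$ on $u$ by

$$R_i(u)=\int_{s_i=0}\operatorname{Var}_{a_i}u\;d\mu,\qquad H_i(u)=\int_{\chi_i=1}\operatorname{Var}_{x_i}u\;d\mu,\qquad \mathcal G=\sum_i(R_i+H_i).$$

Each variance is taken under $\mu$, conditionally on all the other variables. Note that $R_i$ includes frozen countdowns.

We will use two consequences of the conditions. First, by Markov's inequality,

$$\text{at any age, the remaining duration is at most }2/\kappa\text{ with probability at least }1/2. \tag{4}$$

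Second, if $C$ and $C'$ are independent countdown times of link $i$, then

$$1-Ee^{-|C-C'|}=\frac1\pi\int\frac{1-|\hat F_{i,0}(\xi)|^2}{1+\xi^2}\,d\xi\ge\frac\kappa2 . \tag{5}$$

### 3.2 A Single Link

**Pre-lemma 1:** There are $\Lambda\ge\ell\ge2/\kappa$, depending only on $\kappa$, with the following property. If $I$ is an interval of length $6\Lambda$ and $b\in L^2(I)$, then $\inf_\beta\int_I(b-\beta)^2\le K\mathcal D(b)$, where

$$\mathcal D(b)=\int E\big[(b(t+C)-b(t+C'))^2;\ C,C'\le\ell,\ t+C\in I,\ t+C'\in I\big]\,dt .$$

The proof is in Appendix B. Set $t_1=6\Lambda+\ell$ and $t_*=t_1+\ell$. For a function of the state of one link $i$, write $|\phi|_\sigma^2=\int\phi(\sigma,a)^2\bar F_{i,\sigma}(a)\,da$.

**Lemma 1:** Let $V(t,x_i)$ be smooth for $0\le t\le t_1$. Let $g=(\partial_t+\mathcal L_i)V-g_0(t)$, where $g_0$ is any continuous function of time, and put

$$B_\sigma=\int_0^{t_1}\big|\sqrt{h_i}\,J_iV(t)\big|_\sigma^2\,dt+\Big(\int_0^{t_1}|g(t)|_\sigma\,dt\Big)^2 .$$

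Then there is a number $\beta$ such that $|V(0)-\beta|_0^2\le KB_0$ and $|V(0)-\beta|_1^2\le K(B_0+B_1)$.

**Proof:** Subtracting $\int_0^tg_0$ from $V$, we may assume $g_0=0$. Consider a period in phase $\sigma$ that begins at a time $t\le6\Lambda$, possibly negative, and has length $T\sim F_{i,\sigma}$. With $t^\pm=\max(\pm t,0)$, put

$$W_\sigma(t)=V(t^+,(\sigma,t^-)),\qquad b_\sigma(r)=V(r,(1-\sigma,0)),\qquad A_t=\{t^-<T\le t^-+\ell\}.$$

We claim that

$$\int_{-\infty}^{6\Lambda}E\big[(b_\sigma(t+T)-W_\sigma(t))^2;A_t\big]\,dt\le2B_\sigma . \tag{6}$$

On $\{T>t^-\}$, follow the isolated link from time $t^+$ to time $\min(t+T,t^++\ell)$. On $A_t$, the increment of $V$ is the difference in (6). By Dynkin's formula, this increment is a martingale term plus an integral of $g$. The martingale term, taken to be zero when $T\le t^-$, has second moment

$$\int_{t^+}^{t^++\ell}\big(h_i(J_iV)^2\big)(r,(\sigma,r-t))\,\bar F_{i,\sigma}(r-t)\,dr .$$

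The integral of this over $t$ is at most the first term of $B_\sigma$. The integral of $g$ is bounded in absolute value by

$$\int_0^{t_1}|g(r,(\sigma,r-t))|\,\mathbf 1\{0\le r-t<T\}\,dr .$$

By Minkowski's inequality, its norm in $L^2(dt\otimes P)$ is at most $\int_0^{t_1}|g(r)|_\sigma\,dr$. This proves (6).

Take $\sigma=0$ and $I=(0,6\Lambda]$. On the event in the definition of $\mathcal D$, both $C$ and $C'$ satisfy $A_t$. Comparing both values of $b_0$ with $W_0(t)$ gives $\mathcal D(b_0)\le8B_0$. Pre-lemma 1 now supplies $\beta$ with $\int_I(b_0-\beta)^2\le KB_0$.

By (4), $P(A_t)\ge\bar F_{i,\sigma}(t^-)/2$. Hence (6) gives, for $\tau\in\{0,\ell\}$,

$$\frac12\int_{-\infty}^{\tau}\bar F_{i,\sigma}(t^-)(W_\sigma(t)-\beta)^2\,dt\le4B_\sigma+2\int_0^{\tau+\ell}(b_\sigma-\beta)^2 .$$

First use $\sigma=0$ and $\tau=\ell$. The range $t<0$ gives the first assertion. The range $t\ge0$, where $W_0=b_1$, gives $\int_0^\ell(b_1-\beta)^2\le KB_0$. Then $\sigma=1$ and $\tau=0$ give the second assertion. □

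### 3.3 Muting the Neighbors

Lemma 1 needs a stretch of time during which the link is not frozen. The real network need not provide one, so we construct a network that does.

**Definition of Muted Network:** Fix a link $j$ and delete it. Whenever a link $k\in N_j$ completes a countdown, let it stay in phase $0$ and restart from an independent random age with distribution

$$\nu_k(da)=2\bar F_{k,0}(a)\,F_{k,0}(da).$$

All other rules are unchanged. Call the resulting process $Y_t$ and its generator $M$.

Let $\mu^j=Z^{-1}\prod_{k\ne j}\lambda_k$ on the feasible states $y$ of the network without $j$. Let $\mu_{k,\sigma}$ and $\mu^j_{k,\sigma}$ be obtained from $\mu$ and $\mu^j$ by restricting to $\{\chi_k=1\}$ and replacing $\lambda_k$ with the unit mass at $(\sigma,0)$. Let $\Theta=\sum_{k\in N_j}\chi_kh_k$ be the total jump rate of the muted links.

**Pre-lemma 2:** For measurable $\phi\ge0$, $t\le t_*$, $k\in N_j$ and $\sigma\in\{0,1\}$:

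(i) $\displaystyle\int E_y\phi(Y_t)\,\mu^j(dy)\le K\int\phi\,d\mu^j$;

(ii) $\displaystyle\int E_y\Big[\int_0^{t_*}\phi(Y_r)\,dr\Big]\mu^j_{k,\sigma}(dy)\le K\int\phi\,d\mu^j$;

(iii) $\displaystyle E_y\int_0^{t_*}\Theta(Y_r)\,dr\le K$ for every $y$.

**Proof:** For $k\in N_j$, write $F=F_{k,0}$ and define a weight by

$$\omega_k(1,a)=1,\qquad \omega_k(0,a)=v(a):=2+\frac8\kappa\int_0^ae^{-(a-z)}F(dz).$$

Then $v'=(8/\kappa)F'-(v-2)$. By (5), $\int v\,dF=2+(4/\kappa)Ee^{-|C-C'|}\le4/\kappa$.

Let $M_k$ be the generator of the muted link $k$ alone. For smooth $\phi\ge0$, integration by parts gives

$$\int\omega_kM_k\phi\,d\lambda_k=-\phi(1,0)-\phi(0,0)+\int\phi(0,a)\Big[2F'(a)\!\int\! v\,dF-v'(a)\Big]\bar F(a)\,da .$$

The bracket is at most $v(a)$.

Put $\omega=\prod_{k\in N_j}\omega_k$, so that $1\le\omega\le K$. By (2), links outside $N_j$ contribute zero to $\int\omega M\phi\,d\mu^j$. Therefore

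$$\int\omega M\phi\,d\mu^j+\sum_{k\in N_j}\sum_\sigma\int\phi\,d\mu^j_{k,\sigma}\le\Delta\int\omega\phi\,d\mu^j .$$

Apply this to $e^{tM}\phi$ and use Gronwall's inequality. This proves (i) and (ii) for smooth $\phi$. Both are inequalities between finite measures, so they extend to measurable $\phi$.

The expectation in (iii) counts jumps of muted links. Each of these links ends at most one transmission. Also, $\nu_k$ is the distribution of $\min(C,C')$, and given that age, the next completion occurs at an age distributed as $\max(C,C')$. The unfrozen times between restarts are thus independent copies of $|C-C'|$. By (5) and Markov's inequality, the expected number of restarts of one link by time $t_*$ is at most $\sum_{p\ge0}e^{t_*}(1-\kappa/2)^p\le K$. □

Now let $U(t,x)$ be any smooth function for $0\le t\le t_*$, and put $w=(\partial_t+\mathcal L)U$. Write $x=(x_j,y)$, and let $|\cdot|_0$ act on the state of link $j$. Let $\bar w(t,y)$ be the average of $w$ over the countdown age of $j$, with density $\bar F_{j,0}/m_{j,0}$.

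For $k\in N_j$ with $\chi_k=1$, define $D_k(t,y)$ as follows. If $s_k=1$, it is $|J_kU|_0^2$. If $s_k=0$, it is the average of $|J_kU|_0^2$ over $a_k\sim\nu_k$. Put

$$\delta_j(t,y)=\chi_j\big|\sqrt{h_j}\,J_jU\big|_0^2+\sum_{k\in N_j}\chi_kh_kD_k+|w-\bar w|_0^2 .$$

Since $h_{k,0}\bar F_{k,0}\,da=F_{k,0}(da)$ has mass one and $\nu_k\le2F_{k,0}$,

$$\int\delta_j(t,y)\,\mu^j(dy)\le2\sum_{k\in N_j^+}d_k(U(t))+R_j(w(t)). \tag{7}$$

**Lemma 2:** For every $y$,

$$\inf_\beta|U(0,\cdot,y)-\beta|_0^2\le K\,E_y\int_0^{t_*}\delta_j(t,Y_t)\,dt .$$

**Proof:** Denote the expectation on the right by $\mathcal I$. On $\{s_j=0\}$, comparison of the two generators gives

$$(\partial_t+M+\chi_j\mathcal L_j)U=w+e,\qquad e=-\sum_{k\in N_j:\,s_k=0}\chi_kh_k\int J_kU\,\nu_k(da_k). \tag{8}$$

Let $\Gamma=|w-\bar w|_0+\sum_{k\in N_j}\chi_kh_k\sqrt{D_k}$. Then $|w-\bar w+e|_0\le\Gamma\le\sqrt{(1+\Theta)\delta_j}$. By Cauchy–Schwarz and Pre-lemma 2(iii),

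$$\Big(E_y\int_0^{t_*}\Gamma(t,Y_t)\,dt\Big)^2\le K\mathcal I . \tag{9}$$

Let $\vartheta$ be the first time at which no link of $N_j$ transmits in $Y$. Muted links start no transmissions, so $\chi_j(Y_t)=\mathbf 1\{t\ge\vartheta\}$. For $t\le\ell$, put

$$q(t,y)=\prod_{k\in N_j:\,s_k=1}\Big(1-\frac{\bar F_{k,1}(a_k+\ell-t)}{\bar F_{k,1}(a_k)}\Big).$$

This function is smooth and satisfies $(\partial_t+M)q=0$. By (4), $q(0,y)=P_y(\vartheta\le\ell)\ge2^{-\Delta}$. For $0\le t\le t_1$, define

$$V(t,x_j)=E_y\big[U(\vartheta+t,x_j,Y_{\vartheta+t})\mid\vartheta\le\ell\big].$$

*(i) After time $\vartheta$.* By (8) and the strong Markov property, on $\{s_j=0\}$,

$$(\partial_t+\mathcal L_j)V=E_y\big[(w+e)(\vartheta+t,x_j,Y_{\vartheta+t})\mid\vartheta\le\ell\big].$$

Apply Lemma 1, with $g_0$ equal to the same conditional expectation of $\bar w$. The first term of $B_0$ is at most $2^\Delta\mathcal I$ by Jensen's inequality. The second is at most $K\mathcal I$ by (9). Hence $\inf_\beta|V(0)-\beta|_0^2\le K\mathcal I$.

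*(ii) Before time $\vartheta$.* Fix $x_j=(0,a)$ and apply Dynkin's formula to $qU$ up to time $\vartheta\wedge\ell$. At that time $q=\mathbf 1\{\vartheta\le\ell\}$. The only jumps that change $q$ are ends of transmissions in $N_j$. Therefore

$$q(0,y)\big[V(0,x_j)-U(0,x_j,y)\big]=E_y\int_0^{\vartheta\wedge\ell}\Big[q\,(w+e)+\sum_{k\in N_j:\,s_k=1}h_k(J_kq)(J_kU)\Big]dt .$$

The contribution of $q\bar w$ does not depend on $a$. The rest of the integrand has $|\cdot|_0$-norm at most $\Gamma$, because $0\le q\le1$. By (9), $V(0)-U(0,\cdot,y)$ is within $\sqrt{K\mathcal I}$ of a constant in this norm. Together with (i), this proves the lemma. □

### 3.4 The Whole Network

**Lemma 3:** For every smooth $U$, with $w=(\partial_t+\mathcal L)U$,

$$\mathcal G(U(0))\le K\int_0^{t_*}\big[d(U(t))+\mathcal G(w(t))\big]\,dt .$$

**Proof:** Integrate Lemma 2 against $\mu^j$. Pre-lemma 2(i) and (7) give

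$$R_j(U(0))\le K\int_0^{t_*}\Big[\sum_{k\in N_j^+}d_k(U)+R_j(w)\Big]dt . \tag{10}$$

It remains to bound $H_i$. On $\{\chi_i=1\}$, a state consists of $x_i$, the countdown ages in $N_i$, and a state $z$ of the network with $N_i^+$ deleted. There, $\mu$ is a product of measures on these three parts. Let $\mu'=Z^{-1}\prod_{l\notin N_i^+}\lambda_l$ be the last factor. Let $\mathcal L'$ and $Q_t$ be the generator and semigroup of the smaller network. Then $Q_t$ is a contraction on $L^2(\mu')$.

Let $\Psi$ average the ages of the links $k\in N_i$ independently, with the densities

$$\psi_k=F_{k,0}\bar F_{k,0}/p_k,\qquad p_k=\tfrac12E|C-C'|\ge\kappa/4 .$$

The bound on $p_k$ follows from (5), and it gives $\psi_k\le K\bar F_{k,0}$. We choose these densities because integration by parts yields

$$\int\psi_k\,\mathcal L_kU\,da_k=\frac1{p_k}\int J_kU\;\bar F_{k,0}\,dF_{k,0},$$

and the right side is controlled by the dissipation. Since $\Psi$ commutes with $\mathcal L_i$ and $\mathcal L'$, we obtain, with $e'=\sum_{k\in N_i}\chi_k\Psi\mathcal L_kU$,

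$$(\partial_t+\mathcal L_i+\mathcal L')\Psi U=\Psi w-e',\qquad \iint(e')^2\,d\lambda_i\,d\mu'\le K\sum_{k\in N_i}d_k(U). \tag{11}$$

For each $z$, apply Lemma 1 to $V(t,x_i)=Q_t[\Psi U(t,x_i,\cdot)](z)$. By (11), $(\partial_t+\mathcal L_i)V=Q_t(\Psi w-e')$. Take $g_0$ to be the $\lambda_i$-average of $Q_t\Psi w$. Integrating over $z$, and using the contraction property and $\psi_k\le K\bar F_{k,0}$, we get

$$H_i(\Psi U(0))\le K\int_0^{t_1}\Big[\sum_{k\in N_i^+}d_k(U)+H_i(w)\Big]dt . \tag{12}$$

Finally we remove $\Psi$. Let $\Pi$ average the same ages with their equilibrium densities. Then $(\Psi u-\Pi u)^2\le K\,\Pi[(u-\Pi u)^2]$. By the Efron–Stein inequality, the variance under a product measure is at most the sum of the expected one-coordinate variances. Hence, for every $(x_i,z)$,

$$\Pi\big[(u-\Psi u)^2\big]\le K\sum_{k\in N_i}\Pi\big[\operatorname{Var}_{a_k}u\big]. \tag{13}$$

It follows that $H_i(U(0))\le2H_i(\Psi U(0))+K\sum_{k\in N_i}R_k(U(0))$. Insert (10) and (12), and sum over the links. Each term on the right is counted a number of times bounded in terms of $\Delta$. □

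## 4. INSENSITIVITY OF THE RELAXATION TIME

### 4.1 Upper Bound

For a function $f$ of $s$, direct computation gives

$$\mathcal E(f)=\sum_i\big(m_{i,0}^{-1}+m_{i,1}^{-1}\big)H_i(f),\qquad\text{so}\qquad 2\kappa\,\mathcal G(f)\le\mathcal E(f)\le\frac2\kappa\,\mathcal G(f). \tag{14}$$

For $f=s_i$ we have $\mathcal G(f)=H_i(f)\le\operatorname{Var}f$. Thus $\gamma\le2/\kappa$.

**Lemma 4:** $\rho(t)\le Ke^{-\gamma t/K}$ for all $t\ge0$.

**Proof:** For any $u$, let $f=\mu(u\mid s)$. Given $s$, the ages are independent, so the Efron–Stein inequality gives $\|u-f\|^2\le\mathcal G(u)$. Jensen's inequality gives $H_i(f)\le H_i(u)$. By (14),

$$\operatorname{Var}_\mu u\le\mathcal G(u)+\mathcal E(f)/\gamma\le(K/\gamma)\,\mathcal G(u). \tag{15}$$

For smooth $u$, apply Lemma 3 to $U(t)=P_{t_*-t}u$, for which $w=0$. With (3), this yields

$$\mathcal G(P_{t_*}u)\le K\big(\|u\|^2-\|P_{t_*}u\|^2\big). \tag{16}$$

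If $\mu(u)=0$, then (15) and (16) give $(1+\gamma/K)\|P_{t_*}u\|^2\le\|u\|^2$. Smooth functions are dense, so $\rho(t_*)^2\le(1+\gamma/K)^{-1}$. The lemma follows from submultiplicativity and $\gamma\le2/\kappa$. □

### 4.2 Lower Bound

The lower bound requires control of functions at age zero. Put

$$\mathcal T(u)=\sum_i\int\big(u|_{x_i=(1,0)}-u|_{x_i=(0,0)}\big)^2\,d\mu_{i,0}.$$

**Pre-lemma 5:** For smooth $u$, $\mathcal T(u)\le K[d(u)+\mathcal G(\mathcal Lu)]$.

**Proof:** Use section 3 with $U(t)=u$ and $w=\mathcal Lu$, so that $\delta_j$ does not depend on time. Fix $i$, and keep the notation of the proof of Lemma 3. By (13), Lemma 2 and Pre-lemma 2(ii), for either $\sigma$,

$$\int(u-\Psi u)^2\,d\mu_{i,\sigma}\le K\sum_{j\in N_i}\int\inf_\beta|u(\cdot,y)-\beta|_0^2\,\mu^j_{i,\sigma}(dy)\le K\sum_{j\in N_i}\int\delta_j\,d\mu^j .$$

By (7), we may therefore replace $u$ by $W=\Psi u$ in the $i$-th term of $\mathcal T$.

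Regard $W(\sigma,a)$ as an element of $L^2(\mu')$. Differentiating $Q_tW(\sigma,t)$ and using (11), we get

$$W(\sigma,0)=Q_rW(\sigma,r)-\int_0^rQ_t\big[\Psi w-e'-h_iJ_iW\big](\sigma,t)\,dt .$$

Subtract the identity for $\sigma=0$ from that for $\sigma=1$. In the difference, we may center $W$ and $\Psi w$ by their $\lambda_i$-averages, since these do not depend on $\sigma$.

Condition 1 gives $\kappa\le m_{i,\sigma}\le\kappa/2+\bar F_{i,\sigma}(\kappa/2)/\kappa$. Hence $\bar F_{i,\sigma}\ge\kappa^2/2$ on $[0,\kappa/2]$, and $\int_0^{\kappa/2}h_{i,\sigma}\le\log(2/\kappa^2)$. Take norms, average over $r\in[0,\kappa/2]$, and apply Cauchy–Schwarz. The result is

$$\int\big(W(1,0)-W(0,0)\big)^2d\mu'\le K\Big[H_i(u)+H_i(w)+\sum_{k\in N_i^+}d_k(u)\Big].$$

Replacing $\mu'$ by $\mu_{i,0}$ multiplies the left side by $\prod_{k\in N_i}m_{k,0}\le K$. Sum over $i$, and bound $\sum_iH_i(u)$ by Lemma 3. □

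**Lemma 5:** For every function $f$ of $s$ and every $T\ge t_*$,

$$\langle f,f-P_Tf\rangle\le KT\,\mathcal E(f). \tag{17}$$

For $f=s_i$ and every $t\ge0$,

$$\langle f,f-P_tf\rangle\le(2t/\kappa)\operatorname{Var}f. \tag{18}$$

**Proof:** Let $A$ be the left side of (17), and let $u=\int_0^TP_tf\,dt$. Then $\mathcal Lu=P_Tf-f$. By (2),

$$A=-\langle f,\mathcal Lu\rangle=\sum_i\int\nabla_if\,\big(u|_{x_i=(1,0)}-u|_{x_i=(0,0)}\big)\,d\mu_{i,0}.$$

Since $\mathcal E(f)=\sum_i\int(\nabla_if)^2d\mu_{i,0}$, we have $A^2\le\mathcal E(f)\mathcal T(u)$.

Expanding $\|f-P_Tf\|^2\ge0$ shows that $\|f\|^2-\|P_Tf\|^2\le2A$. By (3) and Cauchy–Schwarz, $d(u)\le2TA$. By (16) applied to $P_{T-t_*}f$, we have $\mathcal G(P_Tf)\le KA$. By (14), $\mathcal G(f)\le K\mathcal E(f)$. Since $T\ge1$, Pre-lemma 5 now gives

$$A^2\le K\mathcal E(f)\big(TA+\mathcal E(f)\big),$$

and (17) follows.

The left side of (18) is half the probability that $S_i(t)\ne S_i(0)$. The expected number of phase changes of link $i$ by time $t$ is $2t\,\pi(s_i=1)/m_{i,1}=2t\,\mathcal E(s_i)$. Now use (14). □

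**Proof of Theorem 1:** By Appendix C, Lemmas 4 and 5 hold without Condition 3. Lemma 4 gives both upper bounds.

For the lower bound, take in (17) a centered $f$ attaining $\gamma$, and call the constant there $K_0$. Then $\rho(T)\ge1-K_0\gamma T$ for $T\ge t_*$. If $1/(2K_0\gamma)\ge t_*$, this shows that $t_{\rm rel}\ge1/(2K_0\gamma)$. Otherwise (18) gives $t_{\rm rel}\ge\kappa/4\ge\kappa/(8K_0t_*\gamma)$. □

### 4.3 Necessity of the Conditions

**Proof of Theorem 2:** Assume (a). Condition 1 holds for some $\kappa$, and all moments are finite. Cramér's condition implies that $F_0$ has positive variance and that $|\hat F_0(\xi)|<1$ for $\xi\ne0$. Continuity of $\hat F_0$ and its expansion at zero then give Condition 2 for some $\kappa$. Theorem 1 yields (b), and (b) implies (c).

Now assume (c), and fix $t>0$ with $\rho(t)<1$ for the two-link network.

*(i) Residual life.* Suppose $\bar F_\sigma(a)>0$, and let $A=\{s_1=\sigma,\ a_1>a\}$. To leave $A$ by time $t$, link 1 must have remaining duration at most $t$. Given $A$, this has probability $\int_a^{a+t}\bar F_\sigma\big/\int_a^\infty\bar F_\sigma$. Testing $\rho(t)$ on the indicator of $A$ gives

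$$1-\rho(t)\le\frac{t\,\bar F_\sigma(a)}{(1-\mu(A))\int_a^\infty\bar F_\sigma}.$$

Since $1-\mu(A)\ge\pi(s_1\ne\sigma)>0$, the mean residual life is bounded.

*(ii) Cramér's condition.* Suppose it fails, and let $C\sim F_0$. Then $e^{\mathrm i\xi C}$ converges in probability to a constant along some sequence of frequencies tending to infinity. Taking consecutive differences in a sparse subsequence, we obtain $\xi_p\to\infty$ with $e^{\mathrm i\xi_pC}\to1$ in probability. The same holds for a countdown in progress at time $0$, whose size-biased distribution is absolutely continuous with respect to $F_0$.

Put $B=(1-s_1)a_1-(1-s_2)a_2$. If both links count down, their ages advance together. If one transmits, the other is frozen. Hence $B$ changes only when a countdown ends, and then by plus or minus the full length of that countdown.

Finitely many countdowns end by time $t$. So $u_p=e^{\mathrm i\xi_pB}$ satisfies $E|u_p(X(t))-u_p(X(0))|^2\to0$. Under $\mu$, the variable $B$ has a density, so $\mu(u_p)\to0$ by the Riemann–Lebesgue lemma. Since $|u_p|=1$ and complexification preserves the operator norm, $\rho(t)=1$. This is a contradiction. □

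## 5. IMPLICATIONS AND APPLICATIONS

Conditions 1 and 2 are assumed in this section.

*Finite observation windows* – In equilibrium, the covariance of $f(S(0))$ and $f(S(t))$ is at most $\rho(t)\operatorname{Var}_\pi f$. Integrating the bound of Theorem 1 gives

$$E\Big(\frac1T\int_0^Tf(S(t))\,dt-\pi(f)\Big)^2\le\frac{K\operatorname{Var}_\pi f}{\gamma T}.$$

With $f=s_i$, this bounds the difference between the measured throughput of a link and the value computed from (1). If instead the initial state has density $g\in L^2(\mu)$, the distribution of $S(t)$ is within $K\|g-1\|e^{-\gamma t/K}$ of $\pi$ in total variation.

*Relaxation independent of network size* – Let the maximum degree be $\Delta\ge3$, and let all links have the same means $m_0$ and $m_1$. Suppose that, for some $\epsilon\in(0,1)$,

$$\frac{m_1}{m_0}\le(1-\epsilon)\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^\Delta}.$$

By [11, Theorem 1.3], the discrete-time hard-core Glauber dynamics at fugacity $m_1/m_0$ then has spectral gap at least $1/(C(\epsilon)n)$. The exponential network is that chain run at rate $n(m_0^{-1}+m_1^{-1})$, so $\gamma\ge2\kappa/C(\epsilon)$. Theorem 1 gives $t_{\rm rel}\le KC(\epsilon)$ for every $n$.

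*Island states* – For any nonempty proper subset $A$ of the feasible vectors $s$, Theorem 1 gives

$$t_{\rm rel}\ge\frac{\pi(A)(1-\pi(A))}{K\,\mathcal E(\mathbf 1_A)}.$$

More generally, every lower bound on the relaxation time of the exponential model transfers to general timers. For fixed means, $\kappa$ and $\Delta$, reshaping the timers can improve $t_{\rm rel}$ by at most a constant factor.

## 6. CONCLUSIONS

On bounded-degree graphs, and under Conditions 1 and 2, the mean durations determine the order of the relaxation time as well as the equilibrium distribution. For common timer distributions, this holds exactly when two contending links have finite relaxation time.

The constants have not been optimized. They depend on $\kappa$, so the result is not uniform as the countdown overhead $m_0/m_1$ tends to zero. The bounds are in $L^2$ and do not cover deterministic initial ages. As in the ideal model of [1], collisions are excluded.

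## APPENDIX A: PRIOR RESULTS IN COMPARISON WITH THEOREM 1

Boorstyn *et al.* [2] obtained the product form and its insensitivity to packet lengths. Insensitivity to both timers appears in [1] and in van de Ven *et al.* [3]. These results belong to the older theory of generalized semi-Markov processes [4], which also allows stationary dependent durations [5]. The stationary measure (1) is taken from this literature.

For general timers, Glynn and Haas [6] prove laws of large numbers and central limit theorems for finite-state generalized semi-Markov processes. Veretennikov [7] obtains polynomial convergence rates for an infinite-server Erlang system. For memoryless CSMA, rapid mixing is proved in [8] and bottleneck bounds in [9]. The gap bound of [11] builds on the spectral independence method of Anari, Liu and Oveis Gharan and on work of Chen, Liu and Vigoda. We know of no earlier comparison of relaxation times between general and exponential CSMA timers that is uniform in the network size.

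The strategy of deducing decay from an inequality integrated over a time window comes from the space-time Poincaré approach to hypocoercivity [12, 13]. Eberle and Lörler [14] give a recent general framework for non-reversible relaxation times. Such arguments usually start from dissipation acting on all the auxiliary variables, whereas a packet of fixed length produces none. Inequality (16) has the form of a reverse Poincaré inequality, and the function $q$ in Lemma 2 implements Doob's conditioning. The ingredients specific to this paper are the muted network, its weight $\omega$, and the averaging densities $\psi_k$.

## APPENDIX B: PROOF OF PRE-LEMMA 1

By (4), the durations have exponential tails with constants depending only on $\kappa$. Choose $\ell\ge2/\kappa$ so that

$$E\big[2+(C-C')^2;\ \max(C,C')>\ell\big]\le\kappa/2 .$$

Let $\zeta$ be the symmetric sub-probability distribution of $C-C'$ on the event $\{C,C'\le\ell\}$. Then

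$$\mathcal D(b)=\int\zeta(dz)\int_{t,\,t+z\in I}(b(t+z)-b(t))^2\,dt .$$

Since $1-\cos\xi z\le(2+z^2)\min(1,\xi^2)$, Condition 2 gives

$$\int(1-\cos\xi z)\,\zeta(dz)\ge\frac\kappa2\min(1,\xi^2). \tag{B1}$$

Translate so that $I=[-3\Lambda,3\Lambda]$, where $\Lambda\ge\ell$ will be chosen last. Subtract a constant so that $\int_0^\ell b=0$.

*(i) A short interval.* Let $\eta$ equal $1$ on $[-\Lambda,\Lambda]$, vanish outside $[-2\Lambda,2\Lambda]$, and be linear in between. Put $g=\eta b$, extended by zero. With norms in $L^2(\mathbb R)$,

$$\int\|g(\cdot+z)-g\|^2\,\zeta(dz)\le2\mathcal D(b)+2(\ell/\Lambda)^2\int_Ib^2 .$$

By Plancherel's theorem and (B1), for $|y|\le\ell$ the quantity $\|g(\cdot+y)-g\|^2$ is at most $2(2+\ell^2)/\kappa$ times the left side. Also,

$$\int_0^\ell b^2=\frac1{2\ell}\int_0^\ell\!\!\int_0^\ell(b(t)-b(t'))^2\,dt\,dt'\le\sup_{|y|\le\ell}\|g(\cdot+y)-g\|^2 .$$

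Therefore, with $K_1$ depending only on $\kappa$,

$$\int_0^\ell b^2\le K_1\Big(\mathcal D(b)+\Lambda^{-2}\int_Ib^2\Big). \tag{B2}$$

*(ii) The whole interval.* Put $z_0=\sqrt{\kappa/2}$. Taking $\xi=1$ in (B1) gives $\kappa/2\le z_0^2/2+4\zeta([z_0,\ell])$, so $\zeta([z_0,\ell])\ge\kappa/16$. Hence some $z\in[z_0,\ell]$ satisfies

$$\theta^2:=\int_{t,\,t+z\in I}(b(t+z)-b(t))^2\,dt\le16\,\mathcal D(b)/\kappa .$$

Cover $I$ by at most $p=6\Lambda/z_0+2$ intervals of the form $[kz,(k+1)z]\cap I$ with integer $k$. Shift each of them into $[0,z]$ in steps of length $z$. This shows that the $L^2$ norm of $b$ on each is at most $(\int_0^\ell b^2)^{1/2}+p\theta$. Thus

$$\int_Ib^2\le2p\int_0^\ell b^2+2p^3\theta^2 .$$

Since $p$ grows linearly in $\Lambda$, we can choose $\Lambda$, depending only on $\kappa$, with $2pK_1\Lambda^{-2}\le1/2$. Substitute (B2) and absorb the term in $\int_Ib^2$ on the left. □

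## APPENDIX C: REMOVING CONDITION 3

*Continuity of the dynamics* – Allow arbitrary distributions with finite means, and start from $\mu$. The inputs to the process are the initial phases, ages and remaining durations, together with the fresh durations drawn later. Given the initial phases, the initial remaining durations have a joint density.

Fix the initial phases and the fresh durations. Between two expirations, the vector of remaining durations has the form $y-t\chi$, where $\chi=(\chi_i)_i$. When the timer of link $k$ expires, at time $y_k$, two changes occur:

- each $y_l$ with $l\ne k$ changes by $(\chi_l^{\rm new}-\chi_l^{\rm old})y_k$;
- $y_k$ increases by a fresh duration.

This is an invertible affine map. Along any prescribed finite order of expirations, $y$ is therefore an invertible affine function of the initial remaining durations. It follows that simultaneous expirations, and an expiration at a given time $t$, have probability zero.

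Only finitely many expirations occur by time $t$, because the fresh durations of each link have an infinite sum. Hence $X(t)$ is well defined and is continuous in the inputs at almost every input.

*Approximation* – Add to every duration three independent exponential stages of mean $\varepsilon$. The new tail is positive. The new density at $a$ is $\varepsilon^{-1}$ times the probability of being in the third stage at age $a$. Its derivative is continuous, and equals $\varepsilon^{-2}$ times the difference between the probabilities of being in the second and third stages. Both probabilities are at most the tail, so Condition 3 holds.

The mean residual life of the new distribution is at most $1/\kappa+3\varepsilon$. The modulus of its characteristic function is no larger than before. For small $\varepsilon$, Conditions 1 and 2 thus hold with $\kappa/2$, and Lemmas 4 and 5 apply with $K$ and $t_*$ independent of $\varepsilon$.

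*Passage to the limit* – For a duration $T$, the equilibrium age and remaining duration assign to a test function $\phi$ the value

$$\frac1{ET}\,E\int_0^T\phi(a,T-a)\,da .$$

All inputs therefore converge in distribution as $\varepsilon\to0$. By the continuous mapping theorem, $(X^\varepsilon(0),X^\varepsilon(t))$ converges in distribution to $(X(0),X(t))$. This step uses only finite means, so it also confirms that $\mu$ is stationary in that generality.

The quantities $\pi$, $\mathcal E$ and $\gamma$ are continuous in the means, so (17) and (18) pass to the limit. So does the bound

$$|\operatorname{Cov}(u(X(0)),v(X(t)))|\le Ke^{-\gamma t/K}\sqrt{\operatorname{Var}u\,\operatorname{Var}v}$$

for bounded continuous $u$ and $v$. These functions are dense in $L^2(\mu)$, which gives Lemma 4. □
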